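# The price of resets in indirect data-driven control of bilinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bilinear system can be identified by holding the input at $0,e_1,\dots,e_{n_u}$ and solving one affine regression per input. The known end-to-end guarantees for this scheme use independent samples, obtained by resetting the plant before each one. We ask what is lost if $T$ samples are collected with only $R$ resets, that is, as $R$ step responses. If $R$ is at least a constant multiple of the state dimension $n$, the state matrices are still learned at rate $T^{-1/2}$, but the minimax rate for the input matrix is $(RT)^{-1/4}$. Least squares attains it without a stability assumption. For non-explosive plants the same rate holds down to a single run, and no adaptive choice of inputs in $[0,1]^{n_u}$ improves it. For general plants and $R\le n/180$, arbitrarily long runs are, in the minimax sense, no better than their first samples. Even with bounded matrices and known isotropic noise, constant accuracy then needs a number of samples exponential in $\sqrt{n/R}$, up to a factor $n$. Finally, stabilizing a non-explosive plant with margin $\gamma$ takes order $\gamma^{-4}/R$ samples.

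## 1 Introduction

Chatzikiriakos, Strässer, Allgöwer and Iannelli [1] give an indirect data-driven controller for bilinear systems with stability guarantees from finite stochastic data. Constant inputs reduce the identification to affine regressions. Each system matrix receives its own error bound of order $T^{-1/2}$, and these bounds enter a robust controller design. To make the samples independent, the plant is returned to the origin before every sample.

A reset is often far more expensive than a measurement. It is therefore natural to keep the constant input on and record the whole step response. This paper determines how many independent samples such a response is worth.

**Related works.** Individual error bounds for linear systems are obtained in [2] from one sample per rollout. Their extension to correlated data is listed as open in [1]. Single trajectories of linear systems are treated in [3,4], and those of bilinear systems with i.i.d. Gaussian inputs in [5]; see also the tutorial [6]. These analyses do not address a constant input, which becomes nearly collinear with the state once the response settles. The choice of the input values is studied in [7], and identifiability from steps in a noise-free input-output setting in [8].

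Two works are closest to our upper bounds. Tu, Frostig and Soltanolkotabi [9] show that order $n$ trajectories give the prediction error of independent data, and we use the same mechanism in Theorem 3. Liu and Peng [10] derive limit laws of least squares for a scalar autoregression with intercept and pole $1-c/T^\alpha$. The exponent $1/4$ occurs there at $\alpha=1/2$. Their results concern one estimator along particular scalar parameter sequences.

Least squares can be inconsistent when explosive eigenvalues are repeated [4,11], which does not exclude other estimators. Exponential lower bounds for all estimators are known for weakly coupled chains in which the noise excites only part of the state [12]. Our hard instances also use a chain, but the noise excites every coordinate.

**Contribution.** We give matching bounds on the value of a run of length $L$ for estimating the input matrix.

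- With order $n$ runs, each is worth order $\sqrt L$ independent samples in the worst case over all dynamics. The bounds match up to universal constants in the dimension, the noise level, $R$ and $L$.
- For non-explosive dynamics the same holds for any number of runs, up to a factor depending only on $n$. No matrix norm, condition number or $\log T$ appears.
- With fewer than $n/180$ runs and arbitrary dynamics, each run is worth only order one sample, for every estimator.

We then transfer these results to controller design.

**Outline.** Section 2 describes the setup. Section 3 contains the upper and lower identification bounds, Section 4 treats control, and Section 5 concludes. Cited tools and two longer proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, and $\|z\|_M^2=z^\top Mz$. The symbol $[a]_i$ denotes the $i$-th entry of a vector or the $i$-th column of a matrix. The letters $c,C$ denote positive universal constants that may change between lines, and $\asymp$ denotes equality up to such constants.

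## 2 Problem setup

We consider the unknown system

$$x_+=Ax+B_0u+\sum_{i=1}^{n_u}[u]_iA_ix+w,\tag{1}$$

with $x\in\mathbb R^n$ and i.i.d. noise $w\sim\mathcal N(0,\sigma^2I)$. As in [1], let $B_i=A+A_i$. Under the input $0$ or $e_i$, the system becomes

$$x_{t+1}=Bx_t+b+w_t,\tag{2}$$

with $(B,b)=(A,0)$ or $(B,b)=(B_i,[B_0]_i)$, respectively.

**Assumption 1.** For each system (2), the data consist of $R$ independent runs $x_0,\dots,x_L$ with $x_0=0$ and $L\ge2$. Moreover, $\|b\|\le\beta$ for some $\beta>0$.

Each input thus yields $T=RL$ transitions. Put $y_t=(x_t,1)$ and $M=\sum y_ty_t^\top$, where unindexed sums run over all transitions. The ordinary least squares (OLS) estimate and its error are

$$[\hat B\ \ \hat b]=\Big(\sum x_{t+1}y_t^\top\Big)M^{-1},\qquad E=[\hat B-B\ \ \ \hat b-b]=\Big(\sum w_ty_t^\top\Big)M^{-1}.$$

For the zero input, $\hat b$ is discarded. Our results are expressed through the *effective length* of a run,

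$$\ell=\min\Big\{L,\ 1+\frac{\sigma}{\beta}\sqrt L\Big\}.\tag{3}$$

## 3 Finite sample identification error bounds

### 3.1 A priori identification error bounds

We first bound the information in a run. The input term $b$ passes through the same dynamics as the noise. Hence any function of the state that quickly imitates the constant regressor must also fluctuate.

**Lemma 2.** *Under Assumption 1, for every $B\in\mathbb R^{n\times n}$,*

$$\bar M:=\mathbb EM\succeq\tfrac1{16}\operatorname{diag}(\sigma^2T\,I_n,\ R\ell).$$

*Proof.* Let $z=(v,v_0)$ and $G_t=\sum_{s<t}B^s(B^s)^\top$. Then $g_t=z^\top y_t$ has mean $\bar g_t=v_0+\sum_{s<t}v^\top B^sb$, and

$$\|z\|_{\bar M}^2=R\sum_{t<L}\big(\bar g_t^2+\sigma^2v^\top G_tv\big).\tag{4}$$

By Cauchy–Schwarz, $(\bar g_t-v_0)^2\le t\beta^2v^\top G_tv$. An integer $1\le h\le\lceil\ell/2\rceil$ satisfies $\sum_{t<h}t\le(h-1)^2\le\sigma^2L/\beta^2$. Therefore

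$$\sum_{t<h}(\bar g_t-v_0)^2\le\sigma^2L\,v^\top G_{h-1}v.\tag{5}$$

Take $h=\lceil\ell/2\rceil$. At least $L/2$ indices $t<L$ satisfy $G_t\succeq G_{h-1}$, so

$$hv_0^2\le2\sum_{t<h}\bar g_t^2+2\sigma^2L\,v^\top G_{h-1}v\le\frac4R\|z\|_{\bar M}^2.$$

Thus $\|z\|_{\bar M}^2\ge R\ell v_0^2/8$. Since $G_t\succeq I$ for $t\ge1$, also $\|z\|_{\bar M}^2\ge\sigma^2T\|v\|^2/2$. Averaging the two bounds proves the claim. ∎

With enough runs, OLS extracts this information for all dynamics.

**Theorem 3.** *Let Assumption 1 hold, let $\delta\in(0,\frac12]$, and put $\Lambda=n+\log(1/\delta)$. If $R\ge C\Lambda$, then for every $B$, with probability at least $1-\delta$,*

$$\|\hat B-B\|\le C\sqrt{\frac\Lambda T},\qquad\|\hat b-b\|\le C\sigma\sqrt{\frac{\Lambda}{R\ell}}.$$

*Proof.* Each $g_t=z^\top y_t$ is Gaussian, so $\mathbb Eg_t^4\le3(\mathbb Eg_t^2)^2$. By Minkowski's inequality, the Gram matrix of one run satisfies the hypothesis of Proposition A.2. Hence $M\succeq\bar M/2$ with probability at least $1-\delta/3$.

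Next, $\operatorname{tr}(\bar M^{-1}M)$ has mean $n+1$ and is the squared norm of a Gaussian vector with $R$ i.i.d. blocks. The covariance of this vector has norm at most $(n+1)/R$. By (A.1), the trace is at most $4(n+1)$ with probability at least $1-\delta/3$.

With $V=\bar M/2$, this gives $\log\det(I+V^{-1}M)\le8(n+1)$. Proposition A.1 with failure probability $\delta/3$ yields $\|EME^\top\|\le C\sigma^2\Lambda$. By Lemma 2,

$$\sigma^2T(\hat B-B)(\hat B-B)^\top+R\ell(\hat b-b)(\hat b-b)^\top\preceq C\sigma^2\Lambda I,$$

which implies both bounds. ∎

For non-explosive dynamics, a single run suffices.

**Theorem 4.** *Let Assumption 1 hold with $\rho(B)\le1$ and any $R\ge1$. Let $\delta\in(0,\frac12]$ and $\Lambda=n^2\log(2n/\delta)$. If $L\ge Cn\Lambda$, then with probability at least $1-\delta$,*

$$\|\hat B-B\|\le C\sqrt{\frac\Lambda T},\qquad\|\hat b-b\|\le C\sigma\sqrt{\frac{\Lambda}{R\min\{\ell,L/\Lambda\}}}.$$

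*Proof.* See Appendix B. ∎

### 3.2 Lower bounds

Our first lower bound covers more than step responses. An *experiment with budget $(R,T)$*, where $T\ge R$, observes $T$ transitions of (1), grouped into at most $R$ runs that start at the origin. Its inputs lie in $[0,1]^{n_u}$. Inputs and reset times may be randomized and may depend on all past observations. We define $\ell$ by (3) with $L=T/R$.

**Theorem 5.** *For every experiment with budget $(R,T)$ and every estimator $\hat b$, there is a plant with $\|A\|\le1$, $\|B_i\|\le1$ and $\|[B_0]_i\|\le\beta$ for $i=1,\dots,n_u$ such that, with probability at least $1/3$,*

$$\|\hat b-[B_0]_1\|\ge c\min\Big\{\beta,\ \sigma\sqrt{\frac n{R\ell}}\Big\}.$$

*Proof.* **Plants with a common equilibrium.** Let $\tau=1+\sigma\sqrt L/\beta$ and $\mu=\beta\tau/2$. For $\|d\|\le\beta/4$, put $b_d=\frac\beta2e_1+d$ and consider

$$x_+=[x]_1e_1+[u]_1\,g\,b_d+w,\qquad g=1-[x]_1/\mu.\tag{6}$$

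This is (1) with $A=e_1e_1^\top$, $A_1=-b_de_1^\top/\mu$, $[B_0]_1=b_d$, and all other parameters zero. It satisfies

$$\|B_1\|=\|e_1-b_d/\mu\|\le1-\frac1{2\tau}.$$

**Bounding the information.** With $\alpha=[b_d]_1/\mu$, we have $g_+=(1-\alpha[u]_1)g-[w]_1/\mu$. Since $|1-\alpha|\le1-1/(2\tau)$ and $[u]_1\in[0,1]$,

$$1-(1-\alpha[u]_1)^2\ge\alpha(2-\alpha)[u]_1\ge\frac{[u]_1^2}{2\tau}.$$

Given the past and the current input, the expectation of $g^2-g_+^2$ is therefore at least $[u]_1^2g^2/(2\tau)-\sigma^2/\mu^2$. Every run starts at $g=1$, so $\sum(g^2-g_+^2)\le R$. It follows that

$$\mathbb E\sum[u]_1^2g^2\le2\tau\Big(R+\frac{T\sigma^2}{\mu^2}\Big)\le10R\tau.$$

The chain rule for relative entropy gives, for the laws $\mathbb P_d$ of the data,

$$\mathrm{KL}(\mathbb P_d\,\|\,\mathbb P_{d'})\le5R\tau\|d-d'\|^2/\sigma^2.\tag{7}$$

If $\tau>L$, we use the plants $x_+=[u]_1b_d+w$ instead. In either case, (7) holds with $\ell$ in place of $\tau$.

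**Assouad's argument.** Draw $d$ uniformly from $\{\pm a\}^n$, where

$$a=\min\Big\{\frac\beta{4\sqrt n},\ \frac{\sigma}{\sqrt{1000R\ell}}\Big\}.$$

By Pinsker's inequality, neighboring vertices give laws within total variation $1/10$. Hence each coordinate of $\hat b-\frac\beta2e_1$ fails to have the sign of the corresponding coordinate of $d$ with probability at least $0.45$. At least $n/10$ signs are then wrong with probability at least $0.35/0.9>1/3$. On this event the error is at least $a\sqrt{n/10}$. ∎

The plants (6) describe a first-order lag, such as a room heated by air of fixed temperature. Their steady state does not depend on $b_d$. Only the transients and the small fluctuations around the steady state carry information, and the time constant $\tau$ balances these two sources.

Lemma 2 holds for every $B$ and $R$, so one might expect a better estimator to remove the assumption on $\rho(B)$ from Theorem 4. This is impossible.

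**Theorem 6.** *Let $j\ge1$ be an integer and let $\lambda\ge2$. Suppose that*

$$n\ge180j^2R\qquad\text{and}\qquad50\,nT\le\lambda^{2j}.$$

*For every estimator $\hat b$ based on the data of Assumption 1, there is a system (2) with $\|B\|\le\lambda+2$ and $\|b\|\le\beta$ such that, with probability at least $1/3$,*

$$\|\hat b-b\|\ge\frac12\min\Big\{\beta,\ \frac{\sigma}{17j}\sqrt{\frac nR}\Big\}.$$

*Proof.* See Appendix C. ∎

The construction rests on the noisy Fibonacci recursion $\eta_{t+1}=J\eta_t+\eta_{t-1}+w_t$ with $J$ symmetric and orthogonal. The matrix $J$ enters its log-likelihood only through

$$\sum_t(\eta_{t+1}-\eta_{t-1})^\top J\eta_t,$$

and this sum telescopes. A run of any length therefore constrains $J$ along only a few directions.

### 3.3 Sample complexity of identification from step responses

For a class of matrices $B$, let $\varepsilon^*$ be the minimax error under Assumption 1. It is the infimum of all $\varepsilon$ for which some estimator achieves $\|\hat b-b\|\le\varepsilon$ with probability at least $3/4$, for every $B$ in the class and every $\|b\|\le\beta$.

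**Theorem 7.** *The following statements hold for all $L\ge2$.*

*(a) If $B$ is arbitrary and $R\ge Cn$, then $\varepsilon^*\asymp\min\{\beta,\ \sigma\sqrt{n/(R\ell)}\}$.*

*(b) If $B$ is arbitrary and $R\le n/180$, then $\varepsilon^*\asymp\min\{\beta,\ \sigma\sqrt{n/R}\}$.*

*(c) On the class $\rho(B)\le1$, the formula in (a) holds for every $R\ge1$, up to a factor polynomial in $n$.*

*(d) On the class $\|B\|\le4$ with $R\le n/180$, achieving $\varepsilon^*<\frac13\min\{\beta,\sigma\}$ requires*

$$T>\frac1{50n}\,4^{\lfloor\sqrt{n/(180R)}\rfloor}.$$

*Proof.* The estimate $0$ has error at most $\beta$. By Markov's inequality, the average of $x_1$ over the runs has error at most $2\sigma\sqrt{n/R}$ with probability at least $3/4$.

Part (a) follows from Theorems 3 and 5. For (b), the two estimates above give the upper bound, and Theorem 6 with $j=1$ and large $\lambda$ gives the lower bound. Part (c) follows from Theorems 4 and 5. If $L$ is below the threshold of Theorem 4, then $\ell\le L$ is polynomial in $n$ and the average of $x_1$ suffices. Part (d) is Theorem 6 with $\lambda=2$ and $j=\lfloor\sqrt{n/(180R)}\rfloor$. ∎

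For $L\ge\max\{\beta/\sigma,\sigma/\beta\}^2$, the rate in (a) reads

$$\varepsilon^*\asymp\min\Big\{\beta,\ \frac{\sqrt{n\sigma\beta}}{(RT)^{1/4}}\Big\}.$$

Thus, for fixed $n$, $\sigma$ and $\beta$, a uniform $T^{-1/2}$ bound as in [1] requires a number of resets proportional to $T$. The state matrices keep the rate $T^{-1/2}$ in Theorems 3 and 4. A joint bound on $[\hat B-B\ \ \hat b-b]$ would hide this difference.

## 4 Controller design from step responses

### 4.1 Residual bound

Let $r(x,u)$ be the difference between the noise-free true and identified dynamics, and let $\mathbb U\subset\mathbb R^{n_u}$ be compact.

**Corollary 8.** *Suppose Theorem 3 or Theorem 4 applies to all $n_u+1$ systems (2) with failure probability $\delta/(n_u+1)$. Denote its two bounds by $\varepsilon_B$ and $\varepsilon_b$. With probability at least $1-\delta$, all $x\in\mathbb R^n$ and $u\in\mathbb U$ satisfy*

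$$\|r(x,u)\|\le c_x\|x\|+c_u\|u\|,$$

*where*

$$c_x=\varepsilon_B\max_{u\in\mathbb U}\Big(\Big|1-\sum_i[u]_i\Big|+\sum_i|[u]_i|\Big),\qquad c_u=\sqrt{n_u}\,\varepsilon_b.$$

*Proof.* As in [1, Section 4.1],

$$r=\Big(1-\sum_i[u]_i\Big)(A-\hat A)x+\sum_i[u]_i(B_i-\hat B_i)x+(B_0-\hat B_0)u.$$

The claim follows from a union bound and the triangle inequality. ∎

The controller designs in [1, Section 4.3] use the identification error only through such a bound. Whenever they are feasible, their guarantees therefore hold for step response data.

### 4.2 Sample complexity of stabilization

The slow rate cannot be avoided by skipping identification. We say that a plant has *margin* $\gamma$ if one gain $K$ makes $A'+B_0'K$ Schur stable whenever $\|[A'-A\ \ B_0'-B_0]\|\le\gamma$. Fix $\sigma=\beta=1$. Let $\mathcal P_\gamma$ be the class of plants with margin $\gamma$ that satisfy $\rho(A)\le1$, $\rho(B_i)\le1$ and $\|[B_0]_i\|\le1$ for $i=1,\dots,n_u$.

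**Theorem 9.** *Let $1\le R\le c\gamma^{-2}$.*

*(a) Using $R$ step responses and $T\le C_{n,n_u}\gamma^{-4}/R$ transitions per input, one can find a linear feedback that locally exponentially stabilizes the noise-free plant with probability at least $3/4$, for every plant in $\mathcal P_\gamma$.*

*(b) Let $n=2$ and $n_u=1$. Suppose a procedure uses an experiment with budget $(R,T)$ and returns a $C^1$ feedback $\kappa$ with $\kappa(0)=0$ and the same guarantee. Then $T\ge c\gamma^{-4}/R$.*

*Proof.* (a) Here $\ell\ge\sqrt L$. Take $L=\lceil C'\gamma^{-4}/R^2\rceil$ with $C'$ large in terms of $n$ and $n_u$. By Theorem 4, $[\hat A\ \ \hat B_0]$ is within $\gamma/2$ of $[A\ \ B_0]$ with probability at least $3/4$. Choose a gain that stabilizes all pairs within $\gamma/2$ of the estimate. On this event such a gain exists, and it stabilizes the true linearization.

(b) Let $a=C\gamma\le1/4$. Take the two plants (6) with $d=\pm ae_2$, but replace $A$ by $\operatorname{diag}(1,-1)$. The first coordinate and the difference of the two drifts are unchanged, so (7) still holds. Both $A$ and $B_1$ have spectral radius one.

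A real $2\times2$ matrix $F$ is Schur stable if and only if $\det F<1$ and $\det(I\pm F)>0$. For $K=[-1\ \ \pm1]$, the matrix $F=A+b_dK$ satisfies

$$\det F=a-\tfrac12,\qquad\det(I-F)=1,\qquad\det(I+F)=2a.$$

Perturbations of size $\gamma$ change these numbers by $O(\gamma)$. Hence both plants belong to $\mathcal P_\gamma$ if $C$ is large.

For any gain $K$, we have $\det(I+A+b_dK)=\pm2a[K]_2$. Local exponential stability requires the linearization with $K=D\kappa(0)$ to be Schur stable. The sign of $[K]_2$ therefore identifies the plant with probability at least $3/4$. Pinsker's inequality and (7) give

$$\tfrac12\le20a^2\big(R+\sqrt{RT}\big).$$

For $R\le c\gamma^{-2}$ with $c$ small, this proves the claim. ∎

## 5 Conclusion

For the input matrix of a bilinear system, a step response of length $L$ is worth order $\sqrt L$ independent samples in the worst case. This holds if the plant is non-explosive or if there are order $n$ runs. With fewer runs and arbitrary dynamics, it can be worth a single sample. Accordingly, the cost of stabilization rises from $\gamma^{-2}$ to $\gamma^{-4}$ as the resets are removed.

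We have not located the transition inside the window $n/180<R<Cn$. We also do not claim that the dimension factor in Theorem 4 or the exponent $\sqrt{n/R}$ in Theorem 7(d) is optimal. Theorem 5 uses that the inputs have one sign, and Theorem 6 uses that they are constant within a run.

## Appendix A: Technical results

**Proposition A.1.** *Let $V\succ0$ be deterministic. With probability at least $1-\delta$, the condition $M\succeq V$ implies*

$$\|EME^\top\|\le8\sigma^2\big(\log\det(I+V^{-1}M)+2n\log5+2\log(1/\delta)\big).$$

*Proof.* Concatenate the runs and put $S=\sum y_tw_t^\top$. For a fixed unit vector $f$, [13, Theorem 1] gives, with probability at least $1-\delta'$,

$$\|(M+V)^{-1/2}Sf\|^2\le\sigma^2\big(\log\det(I+V^{-1}M)+2\log(1/\delta')\big).$$

Apply this with $\delta'=5^{-n}\delta$ on a $\frac12$-net of the unit sphere. Passing to the operator norm costs a factor $4$. Finally, $EME^\top=S^\top M^{-1}S$, and $M^{-1}\preceq2(M+V)^{-1}$ if $M\succeq V$. ∎

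**Proposition A.2 ([14]).** *Let $M_1,\dots,M_R$ be i.i.d. positive semidefinite $d\times d$ matrices with $\mathbb E(z^\top M_1z)^2\le3(\mathbb Ez^\top M_1z)^2<\infty$ for all $z$. With probability at least $1-\delta$,*

$$\sum_rM_r\succeq\Big(1-C\sqrt{\tfrac{d+\log(2/\delta)}R}\Big)R\,\mathbb EM_1.$$

We also use Gaussian concentration. For any Gaussian vector $\zeta$, with probability at least $1-\delta$,

$$\|\zeta\|\le(\mathbb E\|\zeta\|^2)^{1/2}+\big(2\|\operatorname{Cov}\zeta\|\log(1/\delta)\big)^{1/2}.\tag{A.1}$$

## Appendix B: Proof of Theorem 4

We follow the block small-ball method of [3], with blocks proportional to $L$. Let $C_1\ge4$ be a universal constant fixed below, and assume $L\ge C_1n\Lambda$. Put

$$q=\lfloor L/(C_1n\Lambda)\rfloor,\qquad k=nq,\qquad P=2C_1n\Lambda.$$

Then $C_1\Lambda\le L/k\le2C_1\Lambda$ and $L/q\le P$. For $z=(v,v_0)$, let $F(z)=\sigma^2T\,v^\top G_kv$. By (4), $F(z)\le2\|z\|_{\bar M}^2$.

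**Growth of the Gramian.** Let $H=B^q$ have eigenvalues $\lambda_0,\dots,\lambda_{n-1}$, all in the closed unit disc. Newton interpolation and the Cayley–Hamilton theorem give

$$H^p=\sum_{i<n}h_{p-i}(\lambda_0,\dots,\lambda_i)\prod_{l<i}(H-\lambda_lI).$$

Here $h_{p-i}$ is the complete homogeneous symmetric polynomial, which has $\binom pi$ terms. Thus $H^p$ is a combination of $I,\dots,H^{n-1}$ whose coefficients have absolute sum at most $\sum_{i<n}\binom pi2^i\le(1+2p)^{n-1}$. For $pq+r<L$ with $0\le r<q$, it follows that

$$\|v^\top B^{pq+r}\|^2\le(1+2P)^{2n-2}\sum_{i<n}\|v^\top B^{iq+r}\|^2.$$

Summing over $p$ and $r$ gives $G_L\preceq\nu G_k$ with $\nu=(1+2P)^{2n}$.

**Upper bounds.** Let $\xi_t=x_t-\mathbb Ex_t$ and $\chi=10n/\delta$. Each of the events

$$M\preceq\chi\bar M,\qquad\sum\xi_t\xi_t^\top\preceq\chi\sigma^2TG_L,\qquad\sum_{\text{runs}}\sum_{t<k}\xi_t^\top G_k^{-1}\xi_t\le C\sigma^2T\tag{B.1}$$

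has probability at least $1-\delta/5$. The first two follow from Markov's inequality applied to traces. The third follows from (A.1), since its left side has mean at most $\sigma^2Rkn$ and $k\le L/\Lambda$.

On these events, (4) and $\bar g_t=g_t-v^\top\xi_t$ imply, for all $z$,

$$\|z\|_{\bar M}^2\le2\|z\|_M^2+3\chi\nu F(z).\tag{B.2}$$

**A fixed direction.** Fix $z$ with $v\ne0$. Put $s^2=\sigma^2v^\top G_kv$ and $N=\lfloor L/k\rfloor-1\ge L/(2k)$. Given the run up to time $t-k$, the variable $g_t$ is Gaussian with variance $s^2$. The conditional expectation of $\exp(-g_t^2/s^2)$ is therefore at most $3^{-1/2}\le e^{-1/2}$.

Apply this at the times $i+k,\dots,i+Nk$ of every run, and average over $i=0,\dots,k-1$ by Jensen's inequality. This gives

$$\mathbb E\exp\big(-\|z\|_M^2/(ks^2)\big)\le e^{-RN/2}.$$

By Markov's inequality,

$$\|z\|_M^2\ge F(z)/8\tag{B.3}$$

except with probability $e^{-RN/4}\le e^{-C_1\Lambda/8}$. For $v=0$, (B.3) is trivial.

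**All directions.** Let $\eta=1/(26\chi\nu)$ and $\epsilon=\frac12\sqrt{\eta/\chi}$. Take an $\epsilon$-net of the unit sphere of $\|\cdot\|_{\bar M}$. The logarithm of its size is at most

$$(n+1)\log(3/\epsilon)\le C\Lambda\log C_1.$$

Fix $C_1$ so large that (B.3) holds on the whole net with probability at least $1-\delta/5$. By (B.2), every net point $z$ then satisfies $\|z\|_M^2\ge\eta$. If $\|z'-z\|_{\bar M}\le\epsilon$, we obtain

$$\|z'\|_M\ge\|z\|_M-\sqrt\chi\,\epsilon\ge\tfrac12\|z\|_M,\qquad\sqrt{F(z')}\le\sqrt8\|z\|_M+\sqrt2\,\epsilon\le4\|z\|_M.$$

Consequently, $M\succeq\frac\eta4\bar M$ and $F(z)\le64\|z\|_M^2$ for all $z$.

**The intercept.** Let $h=\min\{\lceil\ell/2\rceil,k\}$. Square the identity $v_0=g_t-(\bar g_t-v_0)-v^\top\xi_t$ and sum over $t<h$ and all runs. By (5) and (B.1),

$$Rhv_0^2\le3\|z\|_M^2+CF(z)\le C\|z\|_M^2.$$

Since $G_k\succeq I$, we conclude that

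$$M\succeq c\operatorname{diag}\big(\sigma^2TI,\ R\min\{\ell,L/\Lambda\}\big).$$

Finally, apply Proposition A.1 with $V=\eta\bar M/4$ and failure probability $\delta/5$. We have $\log\det(I+V^{-1}M)\le(n+1)\log(1+4\chi/\eta)\le C\Lambda$. Hence $\|EME^\top\|\le C\sigma^2\Lambda$, and both bounds follow as in Theorem 3. ∎

## Appendix C: Proof of Theorem 6

By scaling, assume $\sigma=1$. Let $m=\lfloor n/(6j)\rfloor$, so that $m\ge30jR$ and $m\ge n/(7j)$. Put

$$\epsilon=\min\Big\{\beta,\frac1{17j}\sqrt{\frac nR}\Big\},\qquad\text{so that}\qquad\epsilon^2\le\frac m{40jR}.$$

**The systems.** For an orthogonal $m\times m$ matrix $U$, define

$$J=\begin{bmatrix}0&U^\top\\U&0\end{bmatrix},\qquad e=\begin{bmatrix}\epsilon e_1\\0\end{bmatrix},\qquad a_i=\frac{\lambda^{-i}}{\big(\sum_{l=1}^j\lambda^{-2l}\big)^{1/2}}.$$

Then $J=J^\top=J^{-1}$ and $e^\top Je=0$. Moreover, $\sum_{i=1}^ja_i^2=1$, $\lambda a_i=a_{i-1}$ and $a_i\le\lambda^{1-i}$.

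The state consists of blocks $x^{(1)},\dots,x^{(3j)}\in\mathbb R^{2m}$. Any remaining coordinates are pure noise. With $x^{(0)}=0$, let

$$x^{(i)}_{t+1}=\lambda x_t^{(i-1)}+\mathbf 1_{\{i\le j\}}\,a_i\Big[J\big(a_{j+i-1}x_t^{(j+i-1)}+e\big)+a_{2j+i-1}x_t^{(2j+i-1)}\Big]+w_t^{(i)}.\tag{C.1}$$

This is a system (2) with $\|B\|\le\lambda+2$. Its intercept $b_U$ has blocks $a_iJe$ for $i\le j$ and zeros elsewhere. Hence $\|b_U\|=\epsilon$ and $\|b_U-b_{U'}\|=\epsilon\|(U-U')e_1\|$.

**An idealized model.** Set $x_t=0$ for $t\le0$, and define $\pi_s=a_jx^{(j)}_{s+j}$. Beyond block $j$, (C.1) is a delay line. For $l\ge j$, the difference $a_lx_t^{(l)}-\pi_{t-l}$ is thus a sum of independent noise terms, with mean square at most

$$2m\sum_{i>j}a_i^2\le\tfrac83m\lambda^{-2j}.$$

In the idealized model, the two terms of the form $a_lx_t^{(l)}$ inside the bracket of (C.1) are replaced by $\pi_{t-l}$. The drifts of the two models differ by at most $\frac{32}3m\lambda^{-2j}$ in mean square. The relative entropy between their data laws is therefore at most $6mT\lambda^{-2j}\le1/50$, and their total variation distance is at most $0.1$.

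It now suffices to show that, in the idealized model with Haar distributed $U$, the error is at least $\epsilon/2$ with probability at least $0.45$.

**The likelihood telescopes.** For $s>-j$ and $\max\{1,1-s\}\le i\le j$, let

$$\Delta_s^{(i)}=x^{(i)}_{s+i}-\lambda x^{(i-1)}_{s+i-1}.$$

Put $\eta_s=\pi_s+e$ and $f_s=J\eta_{s-j}+\pi_{s-2j}$. In the idealized model,

$$\Delta_s^{(i)}=a_if_s+w^{(i)}_{s+i-1},\qquad\pi_s=\sum_ia_i\Delta_s^{(i)}=\theta_sf_s+\sqrt{\theta_s}\,\omega_s.\tag{C.2}$$

The sum runs over the stated range of $i$, and $\theta_s$ is the sum of $a_i^2$ over that range. The $\omega_s$ are independent standard Gaussian vectors. We have $\theta_s=1$ for $s\ge0$, and $\pi_s=0$ for $s\le-j$.

Give the estimator all $\Delta_s^{(i)}$ with $s\le S:=L+2j$, together with the noise entering the other coordinates. These data determine the observed runs, and the latter noise is independent of $U$ and of the $\Delta_s^{(i)}$.

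Up to terms free of $U$, index $s$ contributes $\pi_s^\top f_s-\frac12\theta_s\|f_s\|^2$ to the log-likelihood. Since $J$ is orthogonal, and $\pi_{s-2j}=0$ whenever $\theta_s\ne1$, the part depending on $U$ is

$$(\pi_s-\pi_{s-2j})^\top J\eta_{s-j}=\phi_s-\phi_{s-j},\qquad\phi_s:=\eta_s^\top J\eta_{s-j}.$$

For $s\le-j$ we have $\phi_s=e^\top Je=0$. The sum over one run therefore equals $\sum_{s=S-j+1}^S\phi_s$.

Write $\pi_s=(p_s,q_s)$ with $p_s,q_s\in\mathbb R^m$. The likelihood depends on $U$ only through the vectors $U^\top q_s$ with $S-2j<s\le S$. Over all runs there are $D=2jR$ such vectors $q_s$. Let $\mathcal V$ be their span.

**A symmetry.** Let $O$ act as the identity on $\mathcal V$ and as minus the identity on $\mathcal V^\perp$. It is a function of the data. The matrices $U$ and $OU$ have the same likelihood, and Haar measure is invariant. Hence $(\text{data},U)$ and $(\text{data},OU)$ have the same law. Moreover,

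$$\|b_U-b_{OU}\|=2\epsilon\operatorname{dist}(Ue_1,\mathcal V).$$

By the triangle inequality,

$$\mathbb P\big(\|\hat b-b_U\|\ge\epsilon/2\big)\ge\tfrac12\,\mathbb P\big(\operatorname{dist}(Ue_1,\mathcal V)\ge\tfrac12\big).\tag{C.3}$$

**The distance is large.** The process $(p_s,U^\top q_s)$ follows (C.2) with $U=I$, so we may take $U=I$. Let $X\in\mathbb R^{m\times D}$ have the vectors spanning $\mathcal V$ as its columns.

The $m$ coordinate pairs evolve independently. Thus the rows $X_1,\dots,X_m$ are independent Gaussian vectors with a common covariance $\Sigma$. This covariance is positive definite because each $q_s$ contains fresh noise. Only $X_1$ can have a nonzero mean, which we denote by $\bar X$.

For $s\ge1$, we have $\eta_s=J\eta_{s-j}+\eta_{s-2j}+\omega_s$. The initial means are $e$ for $-2j<s\le-j$ and $e+\theta_sJe$ for $-j<s\le0$. Their effect on $(\eta_s)_{s\ge1}$ equals that of shifting $\omega_s$ by

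- $Je+(1+\theta_{s-j})e$ for $1\le s\le j$, and
- $e+\theta_{s-2j}Je$ for $j<s\le2j$.

Over all runs, these shifts have squared norm at most $7jR\epsilon^2$. The second components of $\eta_s$ and $\pi_s$ agree, so $X_1$ is a linear image of the shifted standard Gaussian noise. It follows that $\bar X^\top\Sigma^{-1}\bar X\le7jR\epsilon^2$.

By the Sherman–Morrison formula,

$$\operatorname{dist}(e_1,\mathcal V)^2=\frac1{1+\psi},\qquad\psi=X_1^\top\Big(\sum_{l=2}^mX_lX_l^\top\Big)^{-1}X_1.$$

The inverse Wishart matrix has mean $\Sigma^{-1}/(m-D-2)$. Hence

$$\mathbb E\psi\le\frac{D+7jR\epsilon^2}{m-D-2}\le\frac{m/15+7m/40}{13m/15}<0.3.$$

By Markov's inequality, $\psi\le3$ with probability at least $0.9$. The right side of (C.3) is therefore at least $0.45$. Passing back to (C.1) costs at most $0.1$, so for some $U$ the error is at least $\epsilon/2$ with probability at least $0.35$. ∎
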